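# When Does an Independence Map with Hidden Variables Represent the Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted causal inference leaves superfluous edges, so its output is at best an independence map. Without hidden variables such a map always represents the distribution. With them it may not. For a maximal ancestral graph L, we consider all finite-valued distributions generated by acyclic causal structures in which the separations of L hold as d-separations. These structures may have any causal order, hidden and selection nodes, and variables made of several nodes. We determine exactly when this set of distributions is the model of one belief network with hidden variables. The criterion takes cubic time on a representative of L whose bidirected edges are invariant. It extends the no-fine-tuning theorem for Bell experiments to a large class of networks. Its necessity uses one variable made of two nodes.

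## 1 Introduction

Models with hidden variables are studied both in statistics and in artificial intelligence, where their structure is often recovered from conditional independence tests [17]. Tests of high order are expensive and unstable. Kłopotek's algorithm r(k)CIA [9] therefore conditions on at most k variables and accepts some superfluous edges. It returns a belief network in which every bidirected edge stands for a hidden variable with two children.

The correctness argument for that algorithm concerns independences. A belief network used for reasoning must also reproduce the probabilities. Without hidden variables, the first requirement implies the second [10]. With hidden variables, a network also imposes inequality constraints [4, 6], which a distribution may violate while having all the right independences.

One may hope that this cannot happen if the independences are structural, that is, if they are d-separations in the true causal structure. For Bell experiments this is a theorem of Wood and Spekkens [20], extended to many parties by Pearl and Cavalcanti [12].

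This paper determines which graphs have the same property, for finite-valued variables and for true structures that may be finer than the recorded variables. It proposes an algorithm that turns an independence map into a belief network. If the algorithm succeeds, its network keeps the independences of the map and represents every distribution for which they are structural. If it fails, no network does both. For outputs of the kind produced by r(k)CIA, the condition is that no two bidirected neighbours of a variable are adjacent.

## 2 Basic Definitions

See [13] for maximal ancestral graphs (MAGs), their separations and Markov equivalence, and [21] for partial ancestral graphs. Our MAGs have only directed and bidirected edges. Variables joined by a bidirected edge are *spouses*.

For a MAG L on a set V of n variables, Pa(v) is the set of parents of v and An(v) is the set of its ancestors, including v. We put A_v = An(v)∖{v} and An(u,v) = An(u) ∪ An(v). All variables take finitely many values. We identify distributions that differ only by renaming values or by values of probability zero.

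The following notions are specific to this paper.

(i) A *belief network* N is a dag on V and some parentless hidden nodes. Allowing hidden nodes to have parents gives nothing more [4]. Its *model* M(N) is the set of its marginal distributions on V.

(ii) A *causal structure* G is a finite dag with pairwise disjoint nonempty node sets [v], one for each v ∈ V, and a further, possibly empty, set S of selection nodes. The other nodes are hidden. The value of v is the tuple of values on [v], as for the clusters of [1]. We write [Z] for the union of the [v] with v ∈ Z. The structure *generates* the distributions of V obtained from a distribution factorizing over G by conditioning on a value of S.

(iii) L is an *independence map* of G if, whenever Z separates X from Y in L, the set [Z] ∪ S d-separates [X] from [Y] in G. We write **𝒫(L)** for the set of all distributions generated by structures of which L is an independence map.

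(iv) L is *lean* if each of its bidirected edges occurs in every Markov equivalent MAG. These are the loyal equivalent graphs of [22].

(v) An edge y → x is *bridged* if x and y have a common spouse.

(vi) Let ∼ be a symmetric relation that holds only between adjacent variables and holds between all spouses. Write y ≺ x if y → x and y ∼ x. The relation is *closed* if y ≺ x implies both

- Pa(y) ⊆ Pa(x), and
- s ∼ x for every s ≠ x with s ∼ y.

In that case ≺ is transitive. The network N(L,∼) has the directed edges of L and one hidden parent for each maximal clique of ∼, including cliques of size one. Private noise can be absorbed into these hidden parents, so each variable may be taken to be a function of its parents.

An *inducing path* between u and v in a belief network is a sequence u, c₁, …, c_m, v of distinct variables whose inner members are ancestors of u or v. Consecutive members share a hidden parent, except that the first link may be an edge out of u and the last may be an edge out of v.

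We use these published facts.

**(F1)** D-separation is separation in the moral graph of the ancestors of the nodes concerned [10].

**(F2)** Two variables cannot be separated exactly when an inducing path joins them. Such a path has an arrowhead at v unless v is an ancestor of u. Joining the inseparable pairs of a network and orienting by ancestry gives a MAG with the same separations and ancestor relations. Nonadjacent u, v in a MAG are separated by An(u,v)∖{u,v} [13, 19].

**(F3)** The independences common to all of M(N) are exactly the d-separations of N among V [11]. For fixed value sets of V, the set M(N) is topologically closed, because the value sets of the hidden nodes can be bounded [14].

**(F4)** Every MAG has a lean equivalent containing all its directed edges. Two equivalent lean MAGs are connected, through equivalent lean MAGs, by reversals of *covered* edges. An edge y → x is covered if Pa(x) = Pa(y) ∪ {y} and x, y have the same spouses [22, Proposition 2, Lemma 2, Theorem 2].

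## 3 The Algorithm

**The Network Completion Algorithm (NCA)**

Input: a lean MAG L, or the partial ancestral graph of its equivalence class.

Output: a belief network, or FAIL.

**A)** If the input is a partial ancestral graph, turn each edge o→ into →. Orient the edges o–o as a dag without unshielded colliders. The result is a lean MAG L [21, Lemma 4].

**B)** Put u ∼ v if u and v are spouses or the ends of a bridged edge.

**C)** Until nothing changes, do the following for each y ≺ x.

- **(C1)** If some parent of y is not a parent of x, return FAIL.
- **(C2)** For each s ≠ x with s ∼ y, put s ∼ x if s and x are adjacent, and otherwise return FAIL.

**D)** Return N(L,∼).

**End of NCA**

Every pair added in step C) is forced. Hence NCA succeeds exactly when some closed relation contains all bridged edges. A pair needs O(n) work when it enters the relation, so steps B) and C) take O(n³) time. The relation ∼ describes the output even when its maximal cliques are too many to list.

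For example, take the edges a → y, a → x, y → x, y ↔ w ↔ x and z → w. NCA succeeds and gives x, y, w one common hidden parent. If a further variable d with the single edge d → y is added, NCA fails.

## 4 Differences to Earlier Algorithms and Results

Step A) plays the role of steps E) and F) of r(k)CIA [9]. Steps B) to D) replace its hidden variables with two children. Evans [4] showed that such variables cannot in general replace those with more children.

Bellot [3] also adds confounders to the directed edges of lean MAGs. His aim is to bound causal effects when the true structure is Markov equivalent to L. Here the true structure may have more independences than L and an incompatible causal order. Step B) also adds only confounders that turn out to be necessary.

The equality constraints of discrete networks are known [5], and so are the networks without inequality constraints [6]. Inclusion between models has been classified for three variables and partly for four [2]. We compare one network with all structures having its independences, for any number of variables. The theorems of [12, 20] do this for measurement experiments with a single source.

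Several ideas in the proofs come from elsewhere. Lemma 3 combines arc reversal [15] with the resampling of hidden variables in [4], and uses the chain graph factorization of [8]. Lemma 6 and Corollary 1 use the principle that perfect correlation requires a common source [7, 16, 18].

## 5 Properties of the Algorithm

**Theorem 1.** *Let L be any MAG, and let ∼ be a closed relation containing all bridged edges. Then M(N(L,∼)) = 𝒫(L).*

**Theorem 2.** *For a lean MAG L the following are equivalent.*

1. *Some belief network N satisfies M(N) = 𝒫(L).*
2. *NCA succeeds on L.*
3. *The network with the directed edges of L and a hidden common parent for each bidirected and each bridged edge has the separations of L.*

A network displaying all separations of L has its model inside 𝒫(L). So when NCA fails, every such network misses some distribution in 𝒫(L).

### Closed relations

**Lemma 1.** *If ∼ is closed, then N(L,∼) has the separations of L.*

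*Proof.* The ancestor relations agree, and adjacent variables of L are inseparable in the network. By (F2) it suffices to exclude an inducing path between variables that are nonadjacent in L. Take a shortest one.

Suppose it links some y ≺ x through a hidden parent. If y is an inner member, its other neighbour s has s → y or s ∼ y. Then s → x or s ∼ x respectively, and y can be omitted. So y is an end, and the link can be replaced by y → x. All remaining hidden links join spouses. We obtain an inducing path of L, contrary to maximality. ∎

**Lemma 2.** *Suppose N has the separations of L, and every ancestor relation among V in N holds in L. Then there is a closed relation ∼ containing all pairs with a common hidden parent in N, and M(N) ⊆ M(N(L,∼)).*

*Proof.* Put u ∼ v if some sequence from u to v has its inner members in An(u,v) and its consecutive members share hidden parents in N. Such a pair is d-connected given An(u,v)∖{u,v}, so it is adjacent. For spouses, an inducing path is such a sequence by (F2).

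Let y ≺ x. If s ∼ y and s ≠ x, joining the two sequences and cutting out repetitions gives s ∼ x. If p → y in L, then N has an inducing path from p with an arrowhead at y. Continued to x, it d-connects p and x given An(x)∖{p,x}. Thus p and x are adjacent, and p → x. So ∼ is closed.

Finally, each directed edge among V in N is in L, and the children of each hidden node of N form a clique of ∼. ∎

Lemmas 1 and 2 give the equivalence of statements 2 and 3 in Theorem 2. Lemma 1 also gives M(N(L,∼)) ⊆ 𝒫(L). We now prove the converse inclusion.

### Reorienting the true structure

A *chain model* has a finite set of nodes, including [V], partitioned into an ordered list of *cells*. Each cell c has a set of *parents* in earlier cells and an undirected graph on c and its parents. In this graph c is connected, the parents form a clique, and every parent has a neighbour in c. The distribution is a product of strictly positive kernels P(c | parents of c). Each kernel is a product of functions on cliques of its cell's graph.

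A *descending path* moves along edges within a cell, or from a parent of a cell to a neighbour in that cell. Length zero is allowed. For Z ⊆ V, let Z↑ be the set of nodes with a descending path to [Z]. It is a union of cells and contains their parents. Let Mor(Z) be the union of the graphs of these cells. The marginal distribution of Z↑ factorizes over Mor(Z).

We shall use only the following property.

> **(P)** If a path in Mor(An(u,v)) joins [u] to [v] and avoids [An(u,v)∖{u,v}], then u and v are adjacent in L.

Let a distribution in 𝒫(L) be generated by G. By the closedness in (F3), we may assume that all probability tables of G are strictly positive. Take the moral graph of the ancestors of S, delete S, and make each component a cell without parents. Make every other node outside S a cell whose parents are its parents outside S. This chain model has the required distribution. It satisfies (P) by (F1) and (F2).

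A *block of x* is a component B of Mor(A_x) with [A_x] deleted. Let ∂B ⊆ [A_x] be its set of neighbours, and let bd(B) be the set of variables with a node in ∂B. A cell of A_x↑ *meets* B if it contains a node of B or has a parent in B.

Suppose h ∈ B is a member or a parent of such a cell c. Choose a descending path from h to [A_x] whose first or second node is in c. Stop it at its first node in [A_x], and call that node's variable y(h,c). Then

(1) the path runs in B until its end, the cell of its end meets B, y(h,c) ∈ bd(B), and c ⊆ y(h,c)↑.

In particular, every cell meeting B lies in bd(B)↑.

A variable w *touches* B if there is a descending path from B to [w] whose nodes after the first lie outside A_x↑. Such a variable is never in A_x. The block B is *active* if x touches it. It is *ripe* if bd(B) ⊆ A_w for every w that touches it.

**Lemma 3.** *Every chain model with (P) can be replaced by one with (P), the same distribution of V, and no active ripe block.*

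*Proof.* Let B be an active ripe block of x. Substitute a fresh hidden copy B° for B throughout the cells of A_x↑, both as members and as parents. Then make B a new cell with parents ∂B and kernel P(B | ∂B). Its graph consists of the edges of Mor(A_x) at B and a clique on ∂B. Place this cell after those of A_x↑ and before all others.

In the old model, B is independent of the rest of A_x↑ given ∂B. So the joint distribution of the old nodes is unchanged.

Let Z ⊆ V be closed under ancestors. There are two cases.

(a) *No member of Z touches B.* Then Z↑ contains no cell outside A_x↑ with a parent in B. The new Z↑ and Mor(Z) are the old ones with the nodes of B renamed.

(b) *Some member of Z touches B.* Ripeness gives bd(B) ⊆ Z, so by (1) the old Z↑ contains every cell meeting B. The new Mor(Z) is the old one together with edges inside ∂B and the set B°, which is attached only to ∂B.

Apply this to Z = An(u,v). A shortest path violating (P) has no inner node in [Z]. It can be new only in case (b), and only if both its ends are in ∂B. But then Z ⊆ A_x, so no member of Z touches B. Thus (P) is preserved.

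It remains to show that the total number of active blocks, summed over all variables z, decreases.

- If no member of An(z) touches B, nothing changes for z, by (a).
- If a member of A_z touches B, then by (b) the only change is a new block B°. It is not active, because it belongs to no variable and is a parent only of cells in bd(B)↑.
- Otherwise z touches B and no member of A_z does. Then bd(B) ⊆ A_z, and B was an active block of z. It is replaced by the inactive block B°. The new cell has all its parents in [A_z], so it activates no other block.

The last case occurs for z = x. Hence the process terminates. ∎

### Constructing the hidden variables

Fix a chain model as in Lemma 3, and a closed relation ∼ containing all bridged edges. A variable v *owns* a cell if the cell lies in v↑ but not in A_v↑. Every cell in y↑ has an owner in An(y): take a minimal v ∈ An(y) whose set v↑ contains the cell.

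Two owners u, v of one cell are spouses. Indeed, neither is an ancestor of the other. The descending paths from the cell to [u] and [v] avoid A_u↑ ∪ A_v↑, so (P) makes u and v adjacent.

A node is *needed by v* if it belongs to [v] or is a parent of a cell owned by v. Directly from the definitions, a needed node is of one of three kinds:

- it lies in a cell owned by v;
- it lies in [A_v], and then it belongs to a parent of v, by (P);
- it lies in an active block of v.

The next lemma is the central step.

**Lemma 4.** *Every node in an active block of x lies in a cell owned by some y ≺ x.*

*Proof.* We use induction along a topological order of L. Call the components of A_x under ∼ *colours*. Every cell of A_x↑ has an owner in A_x, and any two of its owners are spouses. Give the cell and its nodes the colour of its owners in A_x. By the induction hypothesis,

(2) if y ∈ A_x, then every node needed by y and outside [A_y] has the colour of y.

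Let B be an active block of x. By (2), a cell with a parent in B has the colour of that parent. Since B is connected, its nodes and all cells meeting it have one colour K. By (1) and (2), every variable y(h,c) belongs to K. Also bd(B) ⊆ Pa(x), by (P).

It suffices to find one y ∈ K with y ≺ x. Closedness then spreads this property along ∼ to all of K, and in particular to the owners in question.

The block B is not ripe. Choose an ancestrally minimal w that touches B and has bd(B) ⊄ A_w. No member of A_w touches B, for it would be an earlier choice. Moreover w is neither x, nor a descendant of x, nor an ancestor of x.

The set B and the paths by which x and w touch it avoid [A_x] ∪ [A_w]. By (P), x and w are adjacent, so **w ↔ x**.

We next find y ∈ K ∩ bd(B) that is outside A_w and adjacent to w. Let h₀ ∈ B be the start of a path by which w touches B.

*Case 1: some y(h,c) is outside A_w.* Walk in B from h₀, and stop at the first node h with y = y(h,c) ∉ A_w for some c. By (1), each edge traversed belongs to a cell of A_w↑. Continue from h along the descending path to [y]. Together with the path from h₀ to [w], this joins [w] to [y] in Mor(An(w,y)). Apart from its end in [y], the connection avoids [A_x] ∪ [A_w]. So (P) makes w and y adjacent.

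*Case 2: every y(h,c) is in A_w.* By (1), all cells meeting B lie in A_w↑. Take any y ∈ bd(B)∖A_w. It is joined to w through B, so it is adjacent to w by (P).

To see that y ∈ K, let g ∈ [y] be a neighbour of h ∈ B in the graph of a cell c. By (2), g has the colour of y. If g ∈ c, this colour is K. Otherwise g is a parent of c. Choose an owner y′ of c in An(y(h,c)) ⊆ A_x ∩ A_w. Since y ∉ A_w, the node g is outside [A_{y′}]. By (2) it has the colour of y′, which is K.

In both cases y is not an ancestor of w. Nor is it a descendant, since y ∈ A_x and w ∉ A_x. Thus y ↔ w ↔ x and y → x. This edge is bridged, so y ≺ x. ∎

*Proof of Theorem 1.* For each cell c choose a random function ρ_c from parent values to values of c, with the law of its kernel at each argument. Choose these functions independently. Evaluating the cells in order gives the required distribution.

Let O(c) consist of the owners of c and all v such that y ≺ v for some owner y. The owners form a clique of ∼. Applying closedness at most twice shows that O(c) is a clique too. Store ρ_c in a hidden parent of all members of O(c). Cells without owners can be ignored.

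We claim that each v can compute its own value, and all cells it owns, from its parents in N(L,∼). Argue by induction along L. If y ≺ v, then v has all visible parents of y, and y ∈ O(c) implies v ∈ O(c). So v can compute the cells owned by y. By Lemma 4, v therefore knows all nodes in its active blocks. It reads the needed nodes in [A_v] from its visible parents, and evaluates its own cells in order. This covers all three kinds of needed node, and hence [v].

These computations are structural equations for N(L,∼) with independent hidden variables. ∎

### When the algorithm fails

**Lemma 5.** *Let L be lean and let y → x be bridged. There are a common spouse w of x and y, a path v₀, …, v_t = y, and an index 0 ≤ m < t such that:*

- *v₀ is different from w and not adjacent to it, and the first edge has an arrowhead at v₁;*
- *v₁, …, v_m are parents of w, and v₁ ↔ … ↔ v_{m+1};*
- *v_{m+1} → … → v_t, and these variables are spouses of w.*

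*Proof.* Choose a common spouse w none of whose proper descendants is a common spouse. Let z start a longest directed path to y consisting of spouses of w. Then no parent of z is a spouse of w.

No spouse s of z is a child of w. Suppose otherwise, and let r ∈ {x,y}. Either r = z, or s ↔ z ↔ w ↔ r is an inducing path. So s and r are adjacent. The edge s → r would make w an ancestor of its spouse r, and r → s would make z an ancestor of its spouse s. Hence s is a common spouse of x and y, contrary to the choice of w.

Let K consist of z and the variables reached from z by bidirected paths whose other members are parents of w. If a parent or spouse of a member of K is different from w and not adjacent to w, it starts the required path.

Otherwise every parent of a member of K is a parent of w. Likewise every spouse of a member of K is w, a spouse of w, or a member of K. So the spouse pairs together with the pairs {k,w}, k ∈ K, form a closed relation ∼.

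In N(L,∼), the variable w has all visible and hidden parents of z, so it can compute z. Adding z → w therefore does not change the model. By (F3) and Lemma 1, the enlarged network has the separations of L. Its MAG contains z → w, which contradicts leanness. ∎

**Lemma 6.** *Let L be lean and let ∼ be closed. If a bridged edge y → x has y ≁ x, then 𝒫(L) ⊄ M(N(L,∼)).*

*Proof.* Take the path of Lemma 5 and independent fair bits b₀, …, b_m, W. Put

- v₀ = b₀, and v_i = b_{i−1} ⊕ b_i for 1 ≤ i ≤ m;
- v_j = b_m for m < j < t;
- y = (b_m, b_m·W) and x = w = W.

All other variables are constant.

To generate this distribution, let [y] = {y′,y″}. Keep the edges of the path, with a hidden parent for each bidirected edge and with y′ in place of y. Add y′ → y″ and a hidden node W with children x, w, y″.

L is an independence map of this structure. The colliders on the path have no descendants, so a subpath open in the structure is open in L. The variables x, y, w are pairwise adjacent in L. Any other connection passes y′ as a noncollider and y″ as a collider without descendants. It is blocked whether or not we condition on y. So the distribution lies in 𝒫(L).

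Suppose N(L,∼) represents it. Discard hidden values of probability zero, so that every assignment to the hidden nodes produces a point of the support.

Let R = {v₀, …, v_m}. The variable v_{m+1} is not in An(v₀,w), since otherwise v₀, …, v_{m+1}, w would be an inducing path. Hence none of v_{m+1}, …, v_t, x is a parent of a member of R, and neither is w. By Lemma 1, w shares no hidden parent with R, since that too would give an inducing path from v₀ to w.

For c = 0, 1, fix a hidden assignment producing v₀ = c and v₁ = … = v_m = 0. Now replace the values of the hidden parents of w by an arbitrary tuple λ. The values on R do not change, so b_m = c.

The visible parents of w have the same values for both c. Thus w = f(λ) for one function f. It is not constant, because both values of W occur with these values on R.

For c = 0, the visible parents of x do not vary with λ, and x = f(λ). So f depends only on hidden parents of x. For c = 1, the visible parents of y do not vary with λ, and y = (1, f(λ)). So f depends only on hidden parents of y. These two sets are disjoint, which makes f constant, a contradiction. ∎

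*Proof of Theorem 2.* Statement 2 implies statement 1 by Theorem 1.

Assume statement 1. Every member of 𝒫(L) has the independences of L. Also 𝒫(L) contains the model of the network with one hidden parent per bidirected edge. By (F3), N therefore has exactly the separations of L.

By (F2), (F4) and Lemma 2, M(N)⊆M(N(L′,∼)) for some equivalent lean L′ and some closed relation ∼ on L′. By Lemma 6, ∼ contains every bridged edge. So NCA succeeds on L′.

By (F4), it remains to show that success survives the reversal of a covered edge y → x of L′. Let L″ be the result. The relation ∼₀ of step B) is the same for both graphs. Form N′ and N″ from their directed edges, with one hidden parent per maximal clique of ∼₀. Since ∼₀ lies between the spouse relation and ∼, Lemma 1 shows that N′ has the separations of L. We claim that M(N′) = M(N″).

If x and y have no spouses, they share hidden parents with no one, and the claim is Bayes' rule. Otherwise y ∼₀ x. Let s be a third variable related by ∼₀ to one of them. It is adjacent to both: by coveredness if it is a parent or a spouse, and by closedness of ∼ if it is a child. As x and y have the same spouses, s is related by ∼₀ to both.

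Thus x and y have the same hidden parents and the same other visible parents. Either can compute both values, which proves the claim.

By (F3), N″ has the separations of L″. Lemma 2 now gives a closed relation on L″ containing ∼₀. ∎

### Consequences

The first consequence concerns the output format of r(k)CIA.

**Corollary 1.** *Let L be lean. Let N have the directed edges of L and one hidden parent for each bidirected edge. Then M(N) = 𝒫(L) if and only if no variable has two adjacent spouses.*

*Proof.* The spouse relation is closed. If the condition holds, no edge is bridged and the cliques have at most two members, so Theorem 1 applies.

If two spouses of a variable are joined by a directed edge, apply Lemma 6. Otherwise, if the condition fails, there are three mutual spouses. Let them all equal one fair bit, and make the other variables constant. This distribution is in 𝒫(L). In N, changing one hidden or noise variable leaves at least one of the three unchanged, and hence all three. The bit would be constant. ∎

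The second concerns Bell experiments with several sources.

**Corollary 2.** *Let H be an undirected graph. Let L have the edges s_i → o_i for the vertices i of H, and o_i ↔ o_j for its edges. In every distribution of 𝒫(L), each outcome o_i can be written as a function of its setting s_i and of independent sources, one for each maximal clique of H containing i. The sources are independent of the settings.*

*Proof.* This graph is a MAG without bridged edges. Apply Theorem 1 to the spouse relation. ∎

For complete H, this is the statement of [12, 20] that a classical explanation of a Bell violation requires fine-tuning.

### A limit on repairing the hidden layer

One could give up the displayed independences and put a single hidden variable over a whole bidirected component. Even that does not always suffice.

**Theorem 3.** *There are a MAG L on eight variables and a distribution P with the following properties. P is generated by a directed tree on those eight variables, and L is an independence map of this tree. Yet P is not represented by the directed edges of L with one hidden parent for each bidirected component.*

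*Proof.* The variables are two settings s, t and six outcomes a, e, b, a′, e′, b′. The directed edges are

s → t; s,t → a,e,b; s,e → a′; a,b → e′; t,e → b′.

All remaining pairs of outcomes are spouses. The graph is ancestral. Its nonadjacent pairs are (t,a′), (s,b′), (s,e′) and (t,e′). Each is separated by the proper ancestors of its second member other than the first, so L is a MAG.

The tree is s → a → e → b → t, with a′, e′, b′ copies of a, e, b. In L, every separator of one of the first two pairs contains e. Every separator of one of the last two contains a and b. These sets separate the same pairs in the tree, so L is an independence map of it.

Take the incidence graph of the projective plane of order 13, with sides I, J and edge set E. It has ν = 366 vertices, 7ν edges and no 4-cycle. Fix q > 5|E|³/ν.

Let a ∈ I ∪ {0}, b ∈ J ∪ {0} and e ∈ E ∪ {∗}. The values of s are the following probability vectors on I ∪ {0}:

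- the point masses δ_i;
- the uniform distributions on two elements of I;
- the vectors σ_i = (4/q)δ_i + (1 − 4/q)δ₀ for i ∈ I.

Define the values of t in the same way from J. Let P(s,a,e,b,t) be proportional to s(a)t(b)κ. Here κ = 1 if e = ∗, κ = q if e = (a,b) ∈ E, and κ = 0 otherwise. The factor κ is a function of (a,e) times a function of (e,b), so P factorizes over the tree. Moreover,

(3) P(a = i, e = ∗, b = j | s,t) = s(i)t(j) / (1 + q Σ_{(k,l)∈E} s(k)t(l)).

Suppose one hidden variable over the six outcomes represents P. It is independent of (s,t), and we absorb the noise of the outcomes into it. Let f(s) and g(t) be the responses of a′ and b′ to the input e = ∗. Let C_{ij} be the event that e′ responds with ∗ to the input (i,j). All of these depend only on the hidden variable. Since the primed variables are copies, (3) is a lower bound for the probability of

{f(s) = i} ∩ C_{ij} ∩ {g(t) = j}.

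We draw four conclusions.

1. With t = δ₀ we have e = ∗ surely. So f(s) has law s, and similarly g(t) has law t. Call i ∈ I *marked* if f(σ_i) = i, and likewise for J. Each vertex is marked with probability 4/q.

2. The settings (δ_i, δ_j) give Pr(C_{ij}) = 1/(1+q) for (i,j) ∈ E.

3. The settings (σ_i, δ_j) show that C_{ij} occurs with i marked with probability at least 4/(5q). The same holds for j. By item 2, C_{ij} occurs with both ends marked with probability at least 3/(5q).

4. Suppose (i,j), (i′,j′) ∈ E but (i,j′), (i′,j) ∉ E. Take s uniform on {i,i′} and t = δ_j. Then Pr(C_{ij} and f(s) ≠ i) ≤ 1/(1+q) − 1/(2+q) ≤ 1/q². The same bound holds for (i′,j′). Hence Pr(C_{ij} ∩ C_{i′j′}) ≤ 2/q².

Every cycle of the incidence graph contains a pair as in item 4. Its first and fourth edges will do, since an edge joining them would close a 4-cycle. So, except with probability at most |E|²/q², the edges for which C_{ij} occurs form a forest. In a forest, the edges with both ends marked are no more numerous than the marked vertices. Taking expectations gives

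3|E|/(5q) ≤ 4ν/q + |E|³/q².

As |E| = 7ν, this says q ≤ 5|E|³/ν, contrary to the choice of q. ∎

## 6 Discussion and Concluding Remarks

We have characterized the independence maps that can be completed to a belief network representing every distribution for which their independences are structural. When NCA succeeds, superfluous edges and wrong orientations do not affect representability. The proof uses only one d-separation for each missing edge, namely (P). It assumes nothing about the edges that are present.

Two restrictions should be kept in mind. First, the necessity proof splits one variable into two nodes. If the true structure is known to have a single node for each variable, success of NCA remains sufficient, but we have not determined the exact boundary. Theorem 3 shows that failures occur there too, even for trees.

Second, the results concern representability of the exact distribution. They do not address fitting the network from a finite sample, and the number of hidden variables may be exponential in n.
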